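# The price of compression in radio interferometry: a memory–sensitivity law for arbitrary arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive acquisition schemes such as random beamforming let a radio interferometer keep far fewer numbers than it has visibilities. We ask what this costs in sensitivity, and whether another scheme could do better. We consider all correlators, including nonlinear and adaptive ones, that read the Gaussian antenna signals once with $S$ bits of memory and must identify the sky within a finite family $\Theta$.

Our main result holds for any array when the $uv$-coverage is repeated, the batches are long, the receivers are noise-dominated, and the skies cannot be told apart in one repetition. The optimal observation time is then $1/\kappa(S)$, up to factors polynomial in $\log|\Theta|$ and in the word length, once $S$ exceeds such a factor. Here $\kappa(S)$ is the sum of the $S$ largest eigenvalues of a covariance operator, minimized over priors on $\Theta$.

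For faint on-grid skies of $K$ equal sources among $N$ pixels, with memory above $K$ times logarithmic factors, we evaluate the cost up to logarithms in two cases. If the $V$ visibilities are distinct and obey a lower restricted isometry bound, the time is multiplied by $\max(1,V/S)$, and random beamforming is optimal. For a random centrally condensed array of $Q$ antennas and $K\lesssim Q/\log^2N$, the factor is only $\max(1,Q/S)$, and feedback beamforming attains it.

Finally, consider one source, $S\ge Q^2$, and a single pass over $B$ long batches whose baselines have no nontrivial additive relation of order $2k^2$. No correlator then improves on the flux limit of random beamforming by more than $O_k(B^{1/(k+1)})$ times logarithmic factors.

## I. Introduction

An interferometer with $Q$ antennas correlates every pair of them during each of $B$ short time intervals, or *batches*. This produces $V=BQ(Q-1)$ visibilities, more than the largest instruments can afford to keep. Leblanc, Wiaux and Jacques [1] proposed to compress the data at the antennas. They observed that correlating two random beams yields a rank-one projection (ROP) of the covariance matrix. Assuming a restricted isometry property of the visibilities, they proved that about $K$ such projections, summed over the batches, determine a $K$-sparse sky.

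A telescope, however, is built to see faint sources, and observing time is scarce. The guarantees of [1] treat the noise as a bounded perturbation, so they do not say how much longer one must observe after compressing. They also leave open whether another correlator could do better with the same memory, for instance by steering its beams according to what it has already seen, or by processing the signals nonlinearly.

This paper addresses both questions at the level of the raw antenna signals. The answer is governed by the geometry of the array. For some arrays, any correlator that preserves the sensitivity must store nearly as many numbers as there are visibilities, even if the sky contains a single source. For others, about one number per antenna is enough.

### A. Related Work

The scheme of [1] was developed further in [2], [3]. These works report experimentally that a number of projections comparable to the image size preserves the reconstruction quality. Baseline-dependent averaging [4] and Fourier-domain reduction [5] compress after correlation. None of these works bounds the performance of arbitrary correlators. The loss of signal-to-noise ratio under a random projection is known as noise folding [6]. Limits on adaptive linear sensing of sparse vectors appear in [7], and coarse-to-fine beam search is standard in communications [8].

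The closest lower bounds come from estimation under memory or communication constraints. Braverman *et al.* [9] treat product distributions. Dagan and Shamir [10] treat families with nearly uncorrelated likelihood ratios, including the detection of one correlated pair of Gaussian coordinates. Other planted problems are studied in [11]. Our converse shares their device of cutting the stream into individually uninformative blocks. It also uses the principle that $S$ bits reveal about $S$ directions of a sub-Gaussian score [12]. The likelihood ratios of neighbouring pixels can be strongly correlated, and we allow arbitrary correlations and give a matching scheme for every family.

That scheme is in the spirit of the characterizations of learning by statistical dimensions [13]–[15]. Those works relate resources up to polynomial factors, whereas our bounds have the same dependence on the memory and on the signal strength, up to the stated factors.

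Locating a source in one pass resembles learning a parity with noise [16], [17]. In that problem the frequencies arrive at random, whereas a correlator knows all of them in advance. For this reason we adapt the expansion of Forbes and Kelley [18] and combine it with a level-$k$ inequality [19].

### B. Contributions

*a) A law for every array.* For repeated coverage and faint skies, Theorem 1 identifies one spectral quantity, $\kappa(S)$, that determines the optimal observation time. The gap between the two bounds is polynomial in $\log|\Theta|$ and in the word length. The upper bound is attained by adaptively chosen linear functionals of the sample covariances.

*b) Optimality of random beamforming.* For distinct on-grid visibilities with a lower restricted isometry bound, Theorem 2 shows that the scheme of [1] is optimal among all correlators, up to logarithms, for faint equal-flux skies. It also shows that compressing by a given factor multiplies the observation time by that factor.

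*c) Arrays that can be compressed at almost no cost.* Theorem 3 shows that a random centrally condensed array keeps its sensitivity, up to logarithms, with $O(Q)$ words and $K\lesssim Q/\log^2N$ equal sources.

*d) Single-pass observations.* Theorem 4 gives lower bounds when the coverage is never repeated, under arithmetic conditions on the baselines and for $S\ge Q^2$.

### C. Notations and Conventions

The letters $c,C$ denote positive universal constants that may change from line to line, and $c_k,C_k$ depend only on $k$. Logarithms are natural, and $\mathrm e(t):=e^{2\pi \mathrm it}$. For a positive semidefinite operator $\Sigma$, $\operatorname{tr}_S\Sigma$ is the sum of its $S$ largest eigenvalues. Total variation distance is written $\mathrm{TV}$. We always take $Q\ge2$.

We use Gaussian concentration in the following form [20]. A $\Lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb E e^{t(F-\mathbb EF)}\le e^{t^2\Lambda^2/2}$ for all real $t$.

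## II. Acquisition and Sensing Model

### A. From the Antenna Signals to the Signature of a Sky

A sky is a vector $\theta\in\mathbb R_+^N$ of fluxes, measured in units of the receiver noise. In batch $b$ the array has a known steering vector $a_{bn}\in\mathbb C^Q$ towards pixel $n$. It delivers $I$ independent samples
$$x\sim\mathcal{CN}(0,C_b(\theta)),\qquad C_b(\theta):=\mathrm{Id}+\sum_n\theta_n\,a_{bn}a_{bn}^* .\tag{1}$$
The $B$ batches form a *cycle*. An observation consists of a whole number of independent cycles, and its length $T$ is the total number of samples. For Earth-rotation synthesis a cycle is one day's track. For a fixed configuration $B=1$, and $I$ can be chosen freely.

Let $\mathcal H$ be the real space of $B$-tuples of Hermitian $Q\times Q$ matrices, with inner product $\langle U,U'\rangle:=\frac1B\sum_b\operatorname{tr}U_bU_b'$. Its dimension is $BQ^2$. The *signature* of a sky is $\mathsf c(\theta):=(C_b(\theta))_b\in\mathcal H$.

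### B. Correlators with Bounded Memory

A *correlator with $S$ bits* has a state in $\{0,1\}^S$. After each sample it updates this state by an arbitrary function of the state, the sample, the time and a random seed. Its estimate is a function of the final state and the seed. The geometry and the seed are not charged to the memory.

Given a finite family $\Theta$ of skies, $T(S)$ is the least $T$ for which some such correlator returns the true sky with probability at least $3/4$, for every $\theta\in\Theta$.

Our constructions use only *accumulators*. Let $\widehat C\in\mathcal H$ collect the sample covariance matrices of the $B$ configurations. For a unit vector $E\in\mathcal H$, an accumulator computes
$$\langle E,\widehat C\rangle=\frac1T\sum_{t}x_t^*E_{b(t)}x_t ,$$
where $b(t)$ is the batch of sample $t$. The projections of [1] are of this form, up to scaling.

Suppose that $C_b(\theta)\preceq2\,\mathrm{Id}$. Diagonalization writes $\langle E,\widehat C-\mathsf c(\theta)\rangle$ as $\sum_i\mu_i(Z_i-1)$, where the $Z_i$ are independent standard exponential variables, $\sum\mu_i^2\le4/T$ and $\max|\mu_i|\le2\sqrt B/T$. Its variance is therefore at most $4/T$, and Bernstein's inequality gives
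$$\mathbb P\big(|\langle E,\widehat C-\mathsf c(\theta)\rangle|\ge t\big)\le2\exp\big(-cT\min(t^2,t/\sqrt B)\big).\tag{2}$$

Rounding each summand to a multiple of $\epsilon_0\le1$ changes the result by at most $\epsilon_0$. A register of $O(\log(QT/\epsilon_0))$ bits then suffices, unless $\sum_t\|x_t\|^2>200QT$. This overflow event has probability at most $1/100$ and does not depend on $E$.

## III. The Memory–Sensitivity Law

### A. Working Assumptions

Below, $C_0$ is a large universal constant and $c_0$ is a small one.

**Assumption 1** (Noise-dominated receivers). $C_b(\theta)\preceq2\,\mathrm{Id}$ for all $b$ and all $\theta\in\Theta$.

**Assumption 2** (Long batches). $I\ge Q^2+C_0\log(2BQ)$.

**Assumption 3** (Faint skies). With $\delta_b:=\max_{\theta,\theta'\in\Theta}\|C_b(\theta)-C_b(\theta')\|_F$,
$$\sigma:=\Big(I\sum_b\delta_b^2\Big)^{1/2}\le\frac{c_0}{\log(2BQ)} .$$

Assumption 3 says that one cycle cannot tell two skies apart. For a given instrument it holds once the fluxes are small enough. Nothing is assumed about the steering vectors, so off-grid positions, primary beams and non-coplanar arrays are all covered.

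### B. Main Result

For a prior $\pi$ on $\Theta$, let $\Sigma_\pi$ be the covariance operator on $\mathcal H$ of $\mathsf c(\theta)$ with $\theta\sim\pi$. Define
$$\kappa(S):=\min\big\{\operatorname{tr}_S\Sigma_\pi\ :\ \max_\theta\pi(\theta)\le\tfrac12\big\}.\tag{3}$$
We assume that $|\Theta|\ge2$ and that the minimum distance $d_{\min}$ between signatures is positive. Put $H:=\log|\Theta|$ and $\omega:=\log(2BQ/d_{\min})$. The quantity $\omega$ plays the role of a word length.

**Theorem 1** (Memory–sensitivity law). *For every array, every such $\Theta$ and every integer $S\ge1$, the following hold.*

1. *Under Assumptions 2 and 3, $T(S)\ge c/\kappa(S)$. This remains true if the correlator has unlimited memory within each cycle and appends $S$ bits per cycle to an archive that it can always read.*
2. *Under Assumptions 1 and 3, $T(\lceil CH\omega\rceil S)\le CH/\kappa(S)$. The correlator uses only accumulators, chosen adaptively in $O(H)$ stages.*

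The two parts are proved in Appendices B and C. The ratio $\kappa(S)/S$ is nonincreasing, because $\operatorname{tr}_S\Sigma/S$ is. Hence, under all three assumptions and for $S\ge\lceil CH\omega\rceil$,
$$\frac{c}{\kappa(S)}\ \le\ T(S)\ \le\ \frac{CH^2\omega}{\kappa(S)} .\tag{4}$$

For $S\ge BQ^2$ one has $\kappa(S)=d_{\min}^2/4$, and Theorem 1 reduces to the classical bounds $d_{\min}^{-2}\lesssim T\lesssim Hd_{\min}^{-2}$. Thus $\kappa(S)$ is what remains of the squared minimum distance when the memory is limited.

For $K$ sources with polynomially many flux levels, $H=O(K\log N)$. So (4) is tight up to logarithms, for every array, when $K$ is polylogarithmic. For larger $K$ it leaves a gap polynomial in $K$, which Section IV closes for two classes of arrays.

### C. Reading the Law in the $uv$ Plane

From now on the pixels form the group $\mathbb Z_{N_1}^2$, with $N=N_1^2\ge4$. The antennas have positions $p_{bq}\in\mathbb Z^2$, and $(a_{bn})_q=\mathrm e(p_{bq}\cdot n/N_1)$. A *cell* is a residue class modulo $N_1$. Let
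$$m(\nu):=\#\{(b,j,k): j\ne k,\ p_{bj}-p_{bk}\equiv\nu\},$$
and let $m_S$ be the sum of the $S$ largest values of $m(\nu)$ over $\nu\ne0$.

Let $\Theta_K$ be the family of skies with at most $K$ nonzero pixels, each of flux $f$. Let $\Theta_*$ be the family with exactly one such pixel. The reference time is
$$T_0:=\frac1{Q(Q-1)f^2},$$
the time that the uncompressed array needs to reach a signal-to-noise ratio of order one on a source. Assumption 3 holds for $\Theta_*$ as soon as
$$IVf^2\le\frac{c_0^2}{4\log^2(2BQ)} .\tag{5}$$
Note that (5) implies $T_0\ge IB$.

**Corollary 1.** *Under Assumption 2 and (5), every family containing $\Theta_*$ satisfies*
$$T(S)\ge cT_0\,V/m_S .$$
*In particular, if no cell holds more than two antennas in any batch, then $T(S)\ge cT_0\max(1,Q/S)$.*

*Proof.* Apply Theorem 1 to $\Theta_*$, and take the uniform prior in (3). The nonzero eigenvalues of $\Sigma_\pi$ are those of the centered Gram matrix of the signatures divided by $N$, whose $(n,n')$ entry is
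$$\frac{f^2}{NB}\sum_{\nu\ne0}m(\nu)\,\mathrm e\big(\nu\cdot(n-n')/N_1\big).$$
This matrix is circulant, with eigenvalues $f^2m(\nu)/B$ for $\nu\neq0$. Hence $\kappa(S)\le f^2m_S/B=m_S/(VT_0)$. For the last claim, use $m_S\le V$ and $m(\nu)\le2BQ$. ∎

In words, no correlator with $S$ bits does better, up to a constant, than the signal-to-noise ratio contained in the $S$ most heavily sampled cells.

## IV. Consequences for Three Observing Modes

In this section a *word* has $O(\log(QNT/f))$ bits.

### A. Flat Coverage

Suppose that $m(0)=0$, and let $V_c\le\min(V,N)$ be the number of occupied cells. Write $\hat v(\nu):=\sum_nv_n\mathrm e(\nu\cdot n/N_1)$. We assume
$$m(\nu)\le\frac{2V}{V_c}\ \text{ for all }\nu,\qquad \sum_\nu m(\nu)|\hat v(\nu)|^2\ge\frac V2\|v\|^2\ \text{ for all $2K$-sparse real }v.\tag{6}$$
Both conditions follow from the assumptions of distinct visibilities and restricted isometry in [1], with distortion $1/2$. In that case $V_c=V$.

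**Theorem 2** (Flat coverage). *Let $\Theta=\Theta_K$ and assume (6).*

1. *Under Assumption 2 and (5), $T(S)\ge cT_0\max(1,V_c/S)$.*
2. *Suppose $KQf\le1$, $I\ge K\log N$ and $CK\log N\le P\le V_c$. Then $P$ random accumulators of one word each, fixed in advance, identify any given sky with probability at least $3/4$ from any whole number of cycles with*
$$T\ge CT_0\,\frac{V_c}{P}\,\log(2BQ)\log N .$$
*If $V_c=V$, they can be taken to be the real parts of $P$ integrated ROPs with independent uniform phases, as in [1].*

Part 1 follows from Corollary 1, and part 2 is proved in Appendix D.

For non-redundant arrays, random beamforming is therefore optimal up to logarithms. For dense flat coverage $V_c\approx N$, and memory of the order of the image size, the target chosen in [2], [3], is necessary up to logarithms to keep the sensitivity. This is so even for one source.

### B. Centrally Condensed Arrays

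Take $B=1$ and let $N_1$ be a power of two. Given $q\le N$, let $\Lambda_0$ be the power of two with $q\le\Lambda_0^2<4q$. Put $\Lambda_j:=2^j\Lambda_0$ for $0\le j\le J$, where $\Lambda_J=N_1$.

Subarray $j$ is a uniformly random set of $q$ lattice points in the box $[\Lambda_j,2\Lambda_j)\times[0,\Lambda_j)$. The boxes are disjoint, and $Q=(J+1)q$. This idealizes an array with a dense core and equally many antennas in each octave of distance.

**Theorem 3** (Condensed arrays). *Let $\Theta=\Theta_K$, with $K\le cq/\log N$ and $KQf\le1$. Suppose that Assumption 2 and (5) hold. Then*
$$T(S)\ge cT_0\max(1,Q/S).$$
*Conversely, with probability at least $1-1/N$ over the layout, the following holds for every $P\ge CK$. A correlator with $P$ words, which measures only the powers of steered beams, identifies any given sky with probability at least $3/4$ in time*
$$T\le CT_0\max(1,Q/P)\log^4N .$$

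Each cell holds at most two antennas, so the lower bound follows from Corollary 1. The upper bound is proved in Appendix E. By Corollary 1, no array with at most two antennas per cell has a better trade-off, up to logarithms.

**Remark 1** (Random beams do not benefit from condensation). Let $\Pi$ project onto the span of the $2PM$ real functionals computed by $P$ random ROPs with $M$ random modulations [1]. The law of $\Pi$ is invariant under rephasing the antennas in each batch, and under permuting antennas or batches. Hence $\mathbb E\Pi$ acts as a scalar, at most $2PM/V$, on the $V$-dimensional space of tuples with zero diagonal.

On any array, these projections therefore retain on average at most a fraction $2PM/V$ of the squared distance between two one-source signatures. With $O(Q)$ words this fraction is $O(1/Q)$ for the array above, whereas Theorem 3 loses only logarithms.

### C. A Single Pass over the Coverage

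We now drop the repetition and the faintness condition (5), and take $T=IB$. Call the coverage *$r$-generic* if the only integers $\alpha_{bq}$ satisfying
$$\sum_q\alpha_{bq}=0\ \text{ for all }b,\qquad\sum_{b,q}|\alpha_{bq}|\le2r,\qquad\sum_{b,q}\alpha_{bq}\,p_{bq}\equiv0$$
are all zero. This says that $r$ or fewer baselines sum to zero only by forming closed loops of antennas.

The case $r=2$ means that the visibilities are distinct and nonzero. Higher orders require high resolution. For instance, if $N_1>2r$ is prime, independent uniform positions are $r$-generic with probability at least $1-(2BQ+1)^{2r}/N$, by a union bound.

**Theorem 4** (Single pass). *Suppose that Assumption 2 holds and $Q^2\le S\le V$. Suppose that a correlator with $S$ bits identifies every sky of $\Theta_*$ from one cycle, with probability at least $3/4$.*

1. *If the coverage is $2$-generic, then $If^2\ge\dfrac{c}{\sqrt{SV}\,\log^2(2BQ)}$.*
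2. *If it is $2k^2$-generic for an integer $k\ge1$, then $If^2\ge\dfrac{c_k}{S\,B^{2/(k+1)}}$.*

The proof is in Appendix F. For comparison, under the hypotheses of Theorem 2(2), random beamforming with $P$ words succeeds in one cycle when $If^2\ge C\log(2BQ)\log N/P$.

Part 1 thus shows that reaching the uncompressed limit $If^2\approx1/V$ needs $S\approx V$, up to logarithms. Part 2 shows that, at fixed memory, a longer track improves the flux limit by at most $O_k(B^{1/(k+1)})$ and logarithms. Without compression the improvement is $B^{1/2}$.

## V. Conclusion and Perspectives

For faint skies and repeated coverage, the cost of bounded memory is described by the single function $\kappa(S)$. Sparsity sets the smallest memory at which recovery is possible, and the array sets the price in observing time. In the models of Section IV, keeping the full sensitivity takes about $\min(V,N)$ words for flat coverage and about $Q$ words for a condensed array.

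The results have several limits. For general arrays, the bounds (4) differ by a polynomial in $K$. The correlator of Theorem 1 and the decoder of Theorem 2 are not claimed to be computationally efficient. The instrument is assumed to be calibrated. Finally, we have not verified high-order genericity for Earth-rotation tracks, and their exact single-pass trade-off remains open.

## Appendix A. What $S$ Bits Retain from One Block

A *block* consists of $B'\le B$ batches $X=(X_b)$, with $X_b\in\mathbb C^{Q\times I}$. Under $\mathbb P_0$ all columns are independent $\mathcal{CN}(0,\mathrm{Id})$ vectors. Under $\mathbb P_\theta$ the columns of $X_b$ are $\mathcal{CN}(0,(\mathrm{Id}-A_b(\theta))^{-1})$, where $A_b(\theta)$ is Hermitian and
$$\sigma_\theta^2:=I\sum_b\|A_b(\theta)\|_F^2\le\sigma^2 .$$
The parameter has law $\pi$, on a finite set or on a torus. We write $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$ for the inner product and norm of real $L^2(\pi)$. Let $\lambda$ be the least constant such that
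$$I\sum_b\big\|\mathbb E_\pi[w(\theta)A_b(\theta)]\big\|_F^2\le\lambda\|w\|_\pi^2\quad\text{for all }w.\tag{7}$$
The operator in (7) has rank at most $BQ^2$ and squared Hilbert–Schmidt norm $\mathbb E_\pi\sigma_\theta^2$. Hence
$$\mathbb E_\pi\sigma_\theta^2\le BQ^2\lambda.\tag{8}$$
Put $L_\theta:=d\mathbb P_\theta/d\mathbb P_0$, $\ell_\theta:=L_\theta-1$ and $u_\theta:=\log L_\theta$.

**Lemma 1.** *Suppose that Assumption 2 holds and $\sigma\le c$. Put $\eta:=3e^{-1/(16\sigma)}+B'e^{-I}$. There is a function $\tilde\ell_\theta(X)$ with the following properties.*

1. *For every $w$, the map $X\mapsto\langle w,\tilde\ell\rangle_\pi$ is $C\sqrt\lambda\|w\|_\pi$-Lipschitz.*
2. *$\mathbb E_0\tilde\ell_\theta^2\le C\sigma_\theta^2$, and $\mathbb E_0(\ell_\theta-\tilde\ell_\theta)^2+\mathbb E_0(-\ell_\theta-\frac13)_+\le C\sigma_\theta^2\sqrt\eta$.*

*Proof.* We have
$$u_\theta=\sum_b\big[\operatorname{tr}X_b^*A_bX_b+I\log\det(\mathrm{Id}-A_b)\big].$$
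Under $\mathbb P_0$ its mean lies in $[-\sigma_\theta^2,0]$. Its centered part is a weighted sum of independent centered exponential variables, whose squared weights sum to $\sigma_\theta^2$. So $\mathbb E_0e^{t(u_\theta-\mathbb E_0u_\theta)}\le e^{t^2\sigma_\theta^2}$ for $|t|\le1/(2\sigma_\theta)$. It follows that, for $p\ge1$,
$$\|u_\theta\|_{L^p}\le Cp\sigma_\theta,\qquad\mathbb E_0e^{8|u_\theta|}\le C,\qquad\mathbb P_0(|u_\theta|>\tfrac14)\le3e^{-1/(16\sigma)} .\tag{9}$$
In particular $\|\ell_\theta\|_{L^4}\le C\sigma_\theta$.

Let $\mathcal K$ be the convex set on which every $X_b$ has operator norm at most $4\sqrt I$. Since $\mathbb E_0\|X_b\|\le\sqrt2(\sqrt I+\sqrt Q)$, Gaussian concentration gives $\mathbb P_0(X\notin\mathcal K)\le B'e^{-I}$. Let $h$ be the $C^1$ function that equals $e^u-1$ on $[-\frac14,\frac14]$ and is affine on each side of this interval. Then $|h'|\le2$. Define
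$$\tilde\ell_\theta(X):=h\big(u_\theta(\operatorname{proj}_{\mathcal K}X)\big).$$

The gradient of $\langle w,h(u)\rangle_\pi$ with respect to $X_b$ is $2\,\mathbb E_\pi[w\,h'(u_\theta)A_b(\theta)]\,X_b$. On $\mathcal K$, inequality (7) applied to $w\,h'(u_\theta)$ bounds the squared norm of the full gradient by $C\lambda\|w\|_\pi^2$. Since $\operatorname{proj}_{\mathcal K}$ is $1$-Lipschitz, part 1 follows.

The same computation shows that each $\tilde\ell_\theta$ is $C\sigma_\theta$-Lipschitz. By (9), $|\tilde\ell_\theta|\le C\sigma_\theta$ with probability at least $3/4$. Concentration then gives $\|\tilde\ell_\theta\|_{L^4}\le C\sigma_\theta$.

Outside the event $\{X\notin\mathcal K\}\cup\{|u_\theta|>\frac14\}$, which has probability at most $\eta$, we have $\tilde\ell_\theta=\ell_\theta>-\frac13$. Also $(-\ell-\frac13)_+\le3\ell^2$. Part 2 now follows from the Cauchy–Schwarz inequality. ∎

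**Proposition 1.** *Suppose that Assumption 2 holds. Consider independent blocks with constants $\lambda_r$ in (7), each with $\sigma\le c_0/\log(2BQ)$. After each block, let an algorithm append $S$ bits to an archive, as a function of that block and of the archive. Then the laws of the final archive $M$ satisfy*
$$\mathbb E_\pi\,\mathrm{TV}(\mathbb P_\theta^M,\mathbb P_0^M)^2\le CS\sum_r\lambda_r .$$

*Proof.* Fix a block $X$, and let $M$ and $M'$ be the archives before and after it. Put $g:=\mathbb P_\theta(M)/\mathbb P_0(M)$, and define $g'$ in the same way from $M'$. Expectations below are taken under $\mathbb P_0$, with an independent $\theta\sim\pi$. Then
$$g'=\mathbb E[g(1+\ell)\mid M',\theta],\qquad\mathbb E[\ell\mid M,\theta]=0 .\tag{10}$$

We follow the potential $\mathbb E\varphi(g)$, where $\varphi(g):=1/(1+g)$. Write $s:=1+g$ and $s':=1+g'$, and set
$$D:=\varphi(g)-\varphi(g')-\varphi'(g')(g-g')=\frac{(s-s')^2}{ss'^2},\qquad w:=g\big(\varphi'(g')-\varphi'(g)\big).$$
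By (10),
$$\mathbb E\varphi(g')-\mathbb E\varphi(g)=\mathbb E[\varphi'(g')g\ell-D]=\mathbb E[w\ell-D].$$

We have $|w|\le|s-s'|(s+s')/(ss'^2)$. If $s\le2s'$, this gives $w^2\le9D$. If $s>2s'$, then $-g\le w\le0$ and $|w|\le3D$. With $\bar w:=w\,\mathbf 1_{s\le2s'}$, we obtain in both cases
$$w\ell-D\le\bar w\ell-\tfrac19\bar w^2+g\,(-\ell-\tfrac13)_+ .$$

Write $\ell=\zeta+\rho$, where $\zeta:=\tilde\ell-\mathbb E_0\tilde\ell$. Then $\rho$ is the centered version of $\ell-\tilde\ell$, and $\bar w\rho\le\frac1{18}\bar w^2+\frac92\rho^2$. Under our hypotheses $\sqrt\eta\le1/(BQ^2)$. Given $\theta$, the variable $g$ has mean one and is independent of $X$. So Lemma 1 and (8) give
$$\mathbb E\varphi(g')-\mathbb E\varphi(g)\le\mathbb E\big[\langle\bar w,\zeta\rangle_\pi-\tfrac1{18}\|\bar w\|_\pi^2\big]+C\lambda .$$

Given $M$, the function $\theta\mapsto\bar w$ is one of at most $2^S$ fixed functions $w_i$. By Lemma 1 and Gaussian concentration, the choice $t=c/\lambda$ gives
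$$\mathbb E_0\exp\big(t\langle w_i,\zeta\rangle_\pi-\tfrac t{18}\|w_i\|_\pi^2\big)\le1$$
for each $i$. The expected maximum over $i$ of $\langle w_i,\zeta\rangle_\pi-\frac1{18}\|w_i\|_\pi^2$ is therefore at most $S/t$. Hence each block raises the potential by at most $CS\lambda$. If $\lambda=0$ the block carries no information and there is nothing to prove.

The potential starts at $\frac12$. Finally,
$$\varphi(g)-\tfrac12+\tfrac{g-1}4=\frac{(g-1)^2}{4(1+g)},$$
so the Cauchy–Schwarz inequality gives $\mathrm{TV}(\mathbb P_\theta^M,\mathbb P_0^M)^2\le2\big(\mathbb E_0\varphi(g)-\frac12\big)$. ∎

## Appendix B. Proof of Theorem 1, Part 1

Let $\pi$ attain $\kappa:=\kappa(S)$. We bound the success probability averaged over $\pi$, so we may fix the seed. A correlator with $S$ bits is a special case of an archive, since it can append its state after each cycle.

*Whitening.* Let $\bar C_b:=\mathbb E_\pi C_b(\theta)\succeq\mathrm{Id}$, and multiply the samples of batch $b$ by $\bar C_b^{-1/2}$. Their covariance becomes $\mathrm{Id}+D_b(\theta)$, where
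$$D_b(\theta):=\bar C_b^{-1/2}\big(C_b(\theta)-\bar C_b\big)\bar C_b^{-1/2},\qquad\|D_b(\theta)\|_F\le\delta_b .$$
This conjugation is a contraction of $\mathcal H$. So the covariance $\Sigma'$ of the centered vector $D(\theta)$ satisfies $\operatorname{tr}_S\Sigma'\le\kappa$.

Let $\Pi$ project onto the $S$ leading eigenvectors of $\Sigma'$, or onto all of $\mathcal H$ if $S\ge BQ^2$. Put $A:=D-\Pi D$. Then $\mathbb E_\pi\|\Pi D\|^2\le\kappa$, and the covariance of $A$ has operator norm at most $\kappa/S$.

*Removing the leading directions.* We compare the true samples with samples of covariance $(\mathrm{Id}-A_b)^{-1}$. The Kullback–Leibler divergence per sample is $\operatorname{tr}Z-\log\det(\mathrm{Id}+Z)$, where
$$Z:=(\mathrm{Id}+D_b)^{1/2}(\mathrm{Id}-A_b)(\mathrm{Id}+D_b)^{1/2}-\mathrm{Id}=(\mathrm{Id}+D_b)^{1/2}(\Pi D)_b(\mathrm{Id}+D_b)^{1/2}-D_b^2 .$$
Assumption 3 gives $\|Z\|\le\frac12$. The divergence is then at most
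$$\|Z\|_F^2\le C\|(\Pi D)_b\|_F^2+C\delta_b^2\|D_b\|_F^2 .$$
Each batch spans a subspace of $\mathcal H$ of dimension $Q^2$, so $\frac1B\mathbb E_\pi\|D_b\|_F^2\le Q^2\|\Sigma'\|\le Q^2\kappa$. The average divergence between the two entire streams is thus at most
$$CT\Big(\kappa+Q^2\kappa\sum_b\delta_b^2\Big)=CT\kappa\Big(1+\frac{Q^2\sigma^2}I\Big)\le CT\kappa .$$

*Conclusion.* Apply Proposition 1 to the modified stream, with one block per cycle. Here $\sigma_\theta^2=IB\|A\|^2\le IB\|D\|^2\le\sigma^2$ and $\lambda\le IB\kappa/S$. There are $T/(IB)$ blocks, so $S\sum_r\lambda_r\le T\kappa$.

Combining this with Pinsker's inequality, the law of the true archive is within average total variation $C\sqrt{T\kappa}$ of a law that does not depend on $\theta$. Under that law the success probability is at most $\max\pi\le\frac12$. Hence $\frac34\le\frac12+C\sqrt{T\kappa}$. ∎

## Appendix C. Proof of Theorem 1, Part 2

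We may assume $S\le BQ^2$. Write $\kappa:=\kappa(S)$. The leading eigenvectors of $\Sigma_\pi$ might separate only a few outlying skies, so we first find a projection that separates typical pairs.

**Lemma 2.** *Let $\max\pi\le9/10$, and let $v:=\mathsf c(\theta)-\mathsf c(\theta')$, where $\theta,\theta'\sim\pi$ are independent. There is an orthogonal projector $\Pi$ of rank at most $S$ such that $\mathbb P(\|\Pi v\|^2\ge c\kappa)\ge c$.*

*Proof.* We start with an observation. A prior whose largest mass is $p\in(\frac12,1)$ is a mixture of a point mass and of a prior admissible in (3), the latter with weight $2(1-p)$. Covariance is concave under mixing, so such a prior has $\operatorname{tr}_S\Sigma\ge2(1-p)\kappa$.

Let $\mathcal W:=\{W:0\preceq W\preceq\mathrm{Id},\ \operatorname{tr}W\le S\}$. For $\Gamma\succeq0$ we have $\max_{W\in\mathcal W}\operatorname{tr}W\Gamma=\operatorname{tr}_S\Gamma$. Let $W$ maximize
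$$F(W):=\mathbb E\frac u{u+\kappa},\qquad u:=\langle v,Wv\rangle,$$
over $\mathcal W$. The gradient of $F$ at $W$ is $\Gamma:=\mathbb E\big[\kappa(u+\kappa)^{-2}\,v\otimes v\big]$. First-order optimality gives
$$\operatorname{tr}_S\Gamma=\operatorname{tr}W\Gamma=\mathbb E\frac{\kappa u}{(u+\kappa)^2}\le F(W).\tag{11}$$

Suppose that $F(W)\le1/100$. Then $\mathbb P(u>\kappa/4)\le1/20$. So some ball $U$ of radius $\sqrt\kappa/2$, for the seminorm defined by $W$, has $\pi(U)\ge19/20$. On $U\times U$ we have $u\le\kappa$, and therefore
$$\Gamma\succeq\frac{\pi(U)^2}{2\kappa}\,\Sigma_{\pi(\cdot\mid U)} .$$
The conditioned prior has largest mass at most $18/19$. By the observation above, $\operatorname{tr}_S\Gamma\ge(19/20)^2/19>1/100$, which contradicts (11). Hence $F(W)>1/100$, and consequently $\mathbb P(u\ge\kappa/200)\ge1/200$.

It remains to replace $W$ by a projector. Let $G_1,\dots,G_S$ be independent standard Gaussian vectors of $\mathcal H$, and let $\Pi$ project onto the span of the $W^{1/2}G_j$. Fix $v$ with $u>0$, and put
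$$y:=\sum_j\langle v,W^{1/2}G_j\rangle\,W^{1/2}G_j .$$
Then $\langle v,y\rangle/u$ is a $\chi^2_S$ variable. By the Paley–Zygmund inequality it is at least $S/2$ with probability at least $1/12$. Moreover,
$$\mathbb E\|y\|^2=S(S+1)\|Wv\|^2+Su\operatorname{tr}W\le3S^2u ,$$
so $\|y\|^2>72S^2u$ with probability at most $1/24$. Thus, with probability at least $1/24$,
$$\|\Pi v\|^2\ge\frac{\langle v,y\rangle^2}{\|y\|^2}\ge\frac u{288}.$$
Fubini's theorem provides a fixed $\Pi$ with the required property. ∎

*One stage.* Fix an arbitrary initial prior. The correlator works in stages of $\tau$ samples, where $\tau$ is a multiple of $IB$ between $C/\kappa$ and $2C/\kappa$. Such a multiple exists because $\kappa\le d_{\min}^2/4\le1/(IB)$.

Let $\pi$ be the exact posterior given the registers stored so far. If some sky has posterior mass above $9/10$, the correlator stops and outputs it. Otherwise it takes $\Pi$ from Lemma 2 and accumulates the coordinates of $\Pi\widehat C$ in an orthonormal basis, with precision $\epsilon_0=(S\tau)^{-1/2}$. Call the stored result $Y$. Since $\kappa\ge d_{\min}^2/(4BQ^2)$, storing $Y$ takes $O(S\omega)$ bits.

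Consider a pair of skies with $\|\Pi v\|^2\ge c\kappa$. Along the direction of $\Pi v$, the two means differ by at least $\sqrt{c\kappa}$. The standard deviations are at most $2/\sqrt\tau$, and the rounding error is at most $1/\sqrt\tau$. For large $C$, Chebyshev's inequality and the overflow bound give $\mathrm{TV}(\mathbb P_\theta^Y,\mathbb P_{\theta'}^Y)\ge\frac12$.

Let $\bar{\mathbb P}^Y$ be the mixture of these laws under $\pi$. By Pinsker's inequality and the triangle inequality, the mutual information between $\theta\sim\pi$ and $Y$ is at least
$$2\,\mathbb E\,\mathrm{TV}(\mathbb P^Y_\theta,\bar{\mathbb P}^Y)^2\ \ge\ \tfrac12\,\mathbb E\,\mathrm{TV}(\mathbb P_\theta^Y,\mathbb P_{\theta'}^Y)^2\ \ge\ c .$$

*All stages.* The total information about $\theta$ is at most $H$. By the chain rule, the probability of not having stopped after $\lceil CH\rceil$ stages is at most $1/10$. So the success probability under the initial prior is at least $0.81$. The time used is $O(H/\kappa)$ and the memory is $O(SH\omega)$ bits.

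This holds for every initial prior, with the same bounds on time and memory. Since $\Theta$ is finite, the minimax theorem gives a mixture of these correlators that succeeds with probability at least $0.8$ for every sky. The seed selects the component of the mixture. ∎

## Appendix D. Proof of Theorem 2, Part 2

The condition $KQf\le1$ implies Assumption 1. We use a subspace $\mathcal E\subset\mathcal H$ of dimension $d\le2V_c$ and a random $E\in\mathcal E$ such that, for all $v\in\mathcal E$,
$$\mathbb E\langle E,v\rangle^2=\|v\|^2,\qquad\mathbb E\langle E,v\rangle^4\le C\|v\|^4,\qquad\|E\|^2\le2d .$$
There are two choices.

- *Gridded projections.* Let $\mathcal E$ consist of the tuples with zero diagonal whose $(b,j,k)$ entry depends only on the cell of $p_{bj}-p_{bk}$. Then $d=V_c$. Let $E$ have independent random signs as its coordinates in an orthonormal basis.
- *Random beamforming, when $V_c=V$.* Let $\mathcal E=\mathcal H$ and $E_b:=\sqrt{B/2}\,(\alpha_b\beta_b^*+\beta_b\alpha_b^*)$, where all entries of $\alpha_b,\beta_b$ are independent uniform phases. Then $\langle E,v\rangle=\sqrt{2/B}\,\operatorname{Re}\sum_b\alpha_b^*v_b\beta_b$. The second moment and the norm bound follow by direct computation. The fourth moment follows from Khintchine's inequality applied to $\alpha$ and then to $\beta$.

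Let $E_1,\dots,E_P$ be independent copies of $E$, and set $\mathcal Av:=(\langle E_p,v\rangle)_p$. The matrix Chernoff bound [21] gives $\|\mathcal A\|^2\le Cd\log(2BQ)$ with probability at least $0.99$.

Suppose that two skies differ in $k$ pixels, and let $v$ be the difference of their signatures. By (6), the projection of $v$ onto $\mathcal E$ has squared norm at least $Vf^2k/(2B)=k/(2T_0)$. The Paley–Zygmund inequality and the scalar Chernoff bound then give
$$\|\mathcal Av\|^2\ge cPk/T_0\tag{12}$$
with probability at least $1-e^{-cP}$. There are at most $(N+1)^{2K}$ pairs. Since $P\ge CK\log N$, (12) holds for all of them with probability at least $0.99$.

The correlator accumulates $\mathcal A\widehat C$ with rounding error at most $\frac14\sqrt{cP/T_0}$ in norm. It returns the sky $\theta'$ whose vector $\mathcal A\mathsf c(\theta')$ is nearest to the result.

If it prefers $\theta'$ to the true sky $\theta$, then $v=\mathsf c(\theta')-\mathsf c(\theta)$ satisfies
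$$\langle\mathcal A^*\mathcal Av,\widehat C-\mathsf c(\theta)\rangle\ge\tfrac14\|\mathcal Av\|^2 .$$
This is a deviation, along one fixed unit direction, of size at least
$$\frac{\|\mathcal Av\|}{4\|\mathcal A\|}\ge t_k:=c\Big(\frac{Pk}{T_0\,d\log(2BQ)}\Big)^{1/2}.$$
The hypothesis on $T$ gives $Tt_k^2\ge C'k\log N$, with $C'$ as large as we wish. Also $T/B\ge I\ge\frac k2\log N$, so
$$Tt_k/\sqrt B=(Tt_k^2)^{1/2}(T/B)^{1/2}\ge\sqrt{C'/2}\;k\log N .$$
By (2), the deviation has probability at most $2N^{-4k}$. At most $N^k$ skies differ from $\theta$ in $k$ pixels, and summing over $k\ge1$ completes the proof. ∎

## Appendix E. Proof of the Upper Bound in Theorem 3

For a pixel offset $n$, let $F_j(n)$ be the average of $\mathrm e(p\cdot n/N_1)$ over subarray $j$. Let $\bar F_j(n)$ be its average over the whole box. Hoeffding's inequality for sampling without replacement [22] and a union bound show that, with probability at least $1-1/N$,
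$$|F_j(n)-\bar F_j(n)|^2\le\frac{C\log N}q\le\frac1{16K}\quad\text{for all }j,n.\tag{13}$$
Fix such a layout.

*The algorithm.* At level $j$, divide the sky into dyadic squares of side $s_j:=\max(1,N_1/(8\Lambda_j))$ pixels. Represent each square by its corner $n$.

To test a square, let $a$ be the steering vector towards $n$ restricted to subarray $j$. Average $|a^*x|^2/q^2-1/q$ over $\tau$ samples. The mean of this statistic is
$$\mu_j(n)=f\sum_{n'\in\operatorname{supp}\theta}|F_j(n-n')|^2 .$$
Keep the square if the estimate is at least $3f/8$.

At level $0$, test all the squares, of which there are at most $256q$. At each later level, test the squares contained in those kept at the previous level. There are at most four of these for each kept square.

Choose $\tau$ to be a multiple of $I$ of order $C\log N/(qf)^2$. Apply (2) with $E=aa^*/q$, conditionally on the past. A union bound shows that, with probability at least $0.9$, every estimate is within $f/8$ of its mean, rounding included. We work on this event.

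*No source is lost.* Suppose that $n'$ lies in the square of $n$. The phases $2\pi p\cdot(n-n')/N_1$ are then within $\pi/4$ of their value at the centre of the box. So $|F_j(n-n')|^2\ge\frac12$. All terms of $\mu_j(n)$ are nonnegative, hence $\mu_j(n)\ge f/2$ and the square is kept.

*Few squares are kept.* A kept square has $\mu_j(n)\ge f/4$. By (13), this implies
$$\sum_{n'\in\operatorname{supp}\theta}|\bar F_j(n-n')|^2\ge\tfrac1{16}.\tag{14}$$
The corners form a grid with $N_1/s_j$ points per side, and $\Lambda_j\le N_1/s_j\le8\Lambda_j$. Parseval's identity on this grid gives, for every $n'$,
$$\sum_n|\bar F_j(n-n')|^2=\frac{(N_1/s_j)^2}{\Lambda_j^2}\le64 .$$
So at most $1024K$ squares are kept at each level.

At level $J$ the squares are pixels and $\bar F_J$ vanishes away from $0$. By (14), the kept pixels are exactly the sources.

*Cost.* With $P\ge CK$ words, level $0$ takes $O(1+q/P)$ rounds of length $\tau$, and each later level takes one round. Since $\tau=O((J+1)^2T_0\log N)$ and $J=O(\log N)$, the stated bound follows. ∎

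## Appendix F. Proof of Theorem 4

Fix the seed and let the source pixel $n$ be uniform. Put $\varepsilon^2:=If^2$. After multiplying all samples by a known constant, the inverse covariance in batch $b$ is $\mathrm{Id}-A(a_{bn})$, where
$$A(z):=\tilde f\,(zz^*-\mathrm{Id}),\qquad\tilde f:=\frac f{1+(Q-1)f}\le f .$$

### Part 1

The off-diagonal entries of the matrices $A(a_{bn})$ are $\tilde f$ times distinct characters of $n$. By Bessel's inequality, every block has $\lambda\le\varepsilon^2$.

Put $\sigma_0:=c_0/\log(2BQ)$. If $Q^2\varepsilon^2>\sigma_0^2$, the claim holds because $\sqrt{SV}\ge Q^2$. Otherwise, cut the cycle into blocks of at most $\lfloor\sigma_0^2/(Q^2\varepsilon^2)\rfloor$ batches. This needs at most $1+4V\varepsilon^2/\sigma_0^2$ blocks. By Proposition 1, success requires
$$S\varepsilon^2\big(1+4V\varepsilon^2/\sigma_0^2\big)\ge c .$$
Since $S\le V$, this implies the claim.

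### Part 2

Put $\delta:=S\varepsilon^2$, and suppose that $\delta\le c_kB^{-2/(k+1)}$ for a small $c_k$. We show that the correlator fails.

*Step 1: a polynomial approximation of one batch.* Apply Lemma 1 to a single batch, with the parameter $z$ uniform on the torus of vectors with unimodular entries. Then $\lambda\le\varepsilon^2$ and $\sigma^2\le Q^2\varepsilon^2\le\delta$.

Let $\bar L:=\mathbb E_zL_z$. Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for the law with density $\bar L$ and its expectation. Since $\mathbb E_zA(z)=0$, Jensen's inequality gives $\bar L\ge e^{-\sigma^2}\ge\frac12$ everywhere.

Let $\Pi_k$ be the orthogonal projection in $L^2(z)$ onto the monomials $z^\alpha$ with $\sum_q\alpha_q=0$ and $0<\|\alpha\|_1\le2k$. Define
$$\xi_z:=(\Pi_k\tilde\ell)_z/\bar L,\qquad\rho_z:=L_z-\bar L(1+\xi_z).$$
The functions $L_z,\tilde\ell_z,\xi_z,\rho_z$ are unchanged when $z$ and the rows of $X$ are multiplied by the same phases. The laws $\mathbb P_0$ and $\bar{\mathbb P}$ are invariant under such rephasing. Hence the expectations of these functions, and of their absolute values, do not depend on $z$. In particular $\bar{\mathbb E}\xi_z=0$, because $\xi$ has zero mean in $z$.

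We have $\rho=(L-\bar L-\Pi_kL)+\Pi_k(\ell-\tilde\ell)$. The Taylor polynomial $\sum_{j\le k}u_z^j/j!$ lies in the span of the constants and the range of $\Pi_k$. So, by (9), the first term has norm at most $C_k\sigma^{k+1}$ in $L^2$ of $(z,X)$. Lemma 1 bounds the second term, and also $\tilde\ell$. For every $z$ we obtain
$$\bar{\mathbb E}|\xi_z|\le C\sigma,\qquad\mathbb E_0|\rho_z|\le C_k\sigma^{k+1}+C\sigma e^{-I/4}.\tag{15}$$

For real $w$ and $p\ge1$, the bound $\bar L\ge\frac12$ and Lemma 1 give
$$\bar{\mathbb E}|\langle w,\xi\rangle|^p\le2^{p-1}\,\mathbb E_0|\langle\Pi_kw,\tilde\ell\rangle|^p\le\big(C\varepsilon\sqrt p\,\|w\|\big)^p .\tag{16}$$
Here we used that $\langle\Pi_kw,\tilde\ell\rangle$ is centered, since $\mathbb E_0\tilde\ell_z$ is constant in $z$.

*Step 2: a level inequality.* Let $p\ge2$ be an integer, and let $\zeta$ be a real variable with $\mathbb Ee^{t\zeta}\le e^{t^2s^2/2}$ for all $t$. We claim that, for every real $w_0$,
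$$\|w_0+\zeta\|_{L^p}^2\le w_0^2+Cps^2 .$$
If $ps^2\ge w_0^2$, this follows from the triangle inequality. Otherwise, scale so that $w_0=1$, and use $|1+x|^p\le e^{px}+e^{-px}-1+px$. This gives $\mathbb E|1+\zeta|^p\le e^{p^2s^2}$, which implies the claim because $ps^2\le1$.

By the claim and (16), the choice $t:=c/(\varepsilon\sqrt p)$ makes $w\mapsto\langle w,1+t\xi\rangle$ a contraction from $L^2(z)$ to $L^p(\bar{\mathbb P})$. Since $p\ge2$, Minkowski's integral inequality shows that its tensor powers are contractions too.

Now feed the correlator independent batches $X_b\sim\bar{\mathbb P}$, and let $M_b$ be its state after batch $b$. Let $e_j$ be the $j$th elementary symmetric polynomial in $\xi_{z_1}(X_1),\dots,\xi_{z_b}(X_b)$. For a state $y$, define the function of $(z_1,\dots,z_b)$
$$v_j^b(y):=\bar{\mathbb E}\big[\mathbf 1_{M_b=y}\,e_j\big],\qquad\varpi_y:=\bar{\mathbb P}(M_b=y).$$
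Products of the $\xi$'s over different sets of batches are orthogonal in the variables $z$. So the tensor power maps $v:=v_j^b(y)$ to $t^j\langle v,e_j\rangle$. Hölder's inequality then gives
$$\|v\|^2=\bar{\mathbb E}\big[\mathbf 1_{M_b=y}\langle v,e_j\rangle\big]\le\varpi_y^{1-1/p}\,t^{-j}\|v\| .$$
Take $p:=\lceil2+\log(1/\varpi_y)\rceil$ and sum over the states. There are at most $2^S$ of them, so $\bar{\mathbb P}\big(\log(1/\varpi_{M_b})>S+x\big)\le e^{-x}$. Therefore, for $j\le k$,
$$\sum_y\|v_j^b(y)\|\le C_k\,\delta^{j/2}.$$

Each $v_j^b(y)$ is a combination of monomials whose exponents sum to zero in each batch and have $\ell_1$ norm at most $2k^2$. By $2k^2$-genericity, these monomials remain orthonormal when $z_b=a_{bn}$ and $n$ is uniform. From now on we evaluate at these phases, and view $v_j^b$ as a signed measure on the states. Then
$$\mathbb E_n\|v_j^b\|_1\le C_k\,\delta^{j/2},\qquad0\le j\le k.\tag{17}$$

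*Step 3: telescoping, following [18].* Let $\mathsf K_b$ be the Markov operator by which batch $b$ acts on the law of the state when the source is at $n$. The decomposition $L=\bar L+\bar L\xi+\rho$ splits it as
$$\mathsf K_b=\bar{\mathsf K}_b+\Delta_b+\mathsf R_b .$$
The $\ell_1\to\ell_1$ norms of $\Delta_b$ and $\mathsf R_b$ are bounded by the two quantities in (15).

By the definition of $e_j$, we have $v_j^b=\bar{\mathsf K}_bv_j^{b-1}+\Delta_bv_{j-1}^{b-1}$, with $v_{-1}^{b-1}=0$. So the sum $U^b:=\sum_{j\le k}v_j^b$ satisfies
$$\mathsf K_bU^{b-1}-U^b=\Delta_bv_k^{b-1}+\mathsf R_bU^{b-1}.$$
The true law $\mu^b$ of the state obeys $\mu^b=\mathsf K_b\mu^{b-1}$ and $\mu^0=U^0$. Each $\mathsf K_b$ is a contraction of $\ell_1$, so the errors add up over $b$. Using (15), (17), $\sigma\le\sqrt\delta$ and $Be^{-I/4}\le1$, we find
$$\mathbb E_n\|\mu^B-v_0^B\|_1\le C_k\big(\sqrt\delta+B\,\delta^{(k+1)/2}\big)<\tfrac14 .$$
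The law $v_0^B$ does not depend on $n$. The average success probability is therefore at most $1/N+1/8<3/4$. ∎
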